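# Robust Estimation of Elliptical Location and Scatter when Data Are Missing at Random

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized S-estimators handle outliers and missing entries at the same time, and they are strongly consistent under elliptical models when data are missing completely at random. We show that they can be inconsistent when data are only *missing at random*, and we construct an estimator that remains consistent. It uses neither the density generator nor the missingness mechanism. We assume that the generator is strictly decreasing and that every pair of variables is observed together with positive probability. The estimator is then strongly consistent for location and shape, and also for size at the normal model. The convergence is uniform over all mechanisms whose pair probabilities are bounded below. For scale mixtures of normals satisfying a weak moment condition, the error is $O(\sqrt\varepsilon+n^{-1/2}\log^3 n)$ when a small fraction $\varepsilon$ of the cases is corrupted. Against added outliers, the location estimator has the highest asymptotic breakdown point that equivariance allows. The dimension is fixed, and no efficient algorithm is provided.

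## 1 Introduction

Multivariate samples often contain both outliers and missing entries. Estimators of location and scatter that tolerate both are needed for principal components, discriminant analysis and outlier detection.

Data are *missing completely at random* (MCAR) if the missingness pattern of a case is independent of its values. We work under the weaker assumption that they are *missing at random* (MAR; Rubin, 1976): the probability of a pattern may depend in any way on the entries it leaves visible. A second measurement that is ordered only when the first one is high is an example.

Likelihood methods, such as the Student's t fit of Little (1988), allow MAR but rely on a specified density generator. Frahm and Jaekel (2010) and Frahm, Nordhausen and Oja (2020) developed M-estimators for incomplete data. The latter authors point out that MAR does not guarantee their consistency. Danilov, Yohai and Zamar (2012) extended the S-estimators of Davies (1987) to *generalized S-estimators* (GSE). Their Theorem 3 shows that GSE is strongly consistent for location and shape at every elliptical distribution with a strictly decreasing generator, provided that the data are MCAR and each pair of variables is sometimes observed together. Agostinelli et al. (2015) allow the missingness to depend on the data, but require the missing fraction to tend to zero. Sued and Yohai (2013) obtain robust consistent estimators under MAR for the location of a scalar response with fully observed covariates.

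For general MAR mechanisms, the closest results are those of Chérief-Abdellatif and Näf (2026) on posterior contraction and of Zou et al. (2026) on sieve maximum likelihood. These are likelihood methods for estimating a density from an uncontaminated sample. Recovering an unrestricted density also requires a positivity condition on the probability of a complete case.

In this paper we obtain the conclusions of Theorem 3 of Danilov et al. (2012), for the same elliptical distributions and under the same condition on pairs, with MAR in place of MCAR. The mechanism may be unknown, non-monotone and discontinuous, and it need not produce any complete case. GSE itself fails in this setting, so we introduce a *mixture rho-estimator* (MRE). We also give error bounds under contamination and bounds on the breakdown point.

MRE is a modification of the rho-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018), and our Hellinger bound follows their method. We add two main ingredients. One is an inequality that recovers location and shape from the distribution of the observed data, uniformly in the mechanism. The other is the comparison of each candidate with mixtures of arbitrarily small weight, which yields the optimal breakdown point for location.

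Section 2 fixes the notation. Section 3 shows that GSE can fail under MAR and defines MRE. Section 4 states the consistency theorem and the error bounds, and Section 5 treats the breakdown point. The Supplemental Material, which follows the references, contains the proofs.

## 2 Notation

Let $p\ge2$ and let $(x_i,u_i)$, $i\ge1$, be i.i.d. The vector $x_i\in R^p$ has the elliptical density
$$f_0(x)=|\Sigma_0|^{-1/2}g_0\big((x-m_0)'\Sigma_0^{-1}(x-m_0)\big),$$
where the center $m_0$, the positive definite matrix $\Sigma_0$ and the generator $g_0$ are unknown. The pattern $u_i\in\{0,1\}^p$ has ones at the observed coordinates. We write $p(u)$ for the number of ones in $u$, and $x^{(u)}$, $m^{(u)}$, $\Sigma^{(u)}$ for the corresponding subvectors and submatrix. The same superscript is used with sets $J$ of coordinates. A *case* is $z=(u,x^{(u)})$, and
$$d(z,m,\Sigma)=(x^{(u)}-m^{(u)})'(\Sigma^{(u)})^{-1}(x^{(u)}-m^{(u)}).$$

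The MAR assumption is that, for some Borel functions $\pi_u\ge 0$,
$$P(u_i=u\mid x_i=x)=\pi_u(x^{(u)}),\qquad \sum_u\pi_u(x^{(u)})=1 .$$
Empty cases are discarded. This preserves MAR, because their probability cannot depend on $x$. We denote by $\lambda_J$ the probability that all the coordinates in $J$ are observed.

For a density $f$ on $R^p$, let $\bar f(z)$ be its marginal density at $x^{(u)}$. If $f$ is elliptical with parameters $(m,\Sigma,g)$ and $q=p(u)$, we use the version
$$\bar f(z)=|\Sigma^{(u)}|^{-1/2}g^{[q]}(d(z,m,\Sigma)),\qquad g^{[q]}(t)=\int_{R^{p-q}}g(t+\|y\|^2)\,dy, \tag{1}$$
with $g^{[p]}=g$. Let $\nu$ be the measure on cases that equals $\pi_u(y)\,dy$ on pattern $u$. If $x$ has density $f$, then $z$ has density $\bar f$ with respect to $\nu$. In particular,
$$\int\bar f\,d\nu=1\quad\text{for every density } f. \tag{2}$$
We write $P$ for the law of $z_i$, $P_n$ for the empirical law of $z_1,\dots,z_n$, and $P\phi=\int\phi\,dP$.

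Put
$$H^2(f,h)=\int\big(\bar f^{1/2}-\bar h^{1/2}\big)^2d\nu,\qquad H_0^2(f,h)=\int\big(f^{1/2}-h^{1/2}\big)^2dx .$$
An observed-data Hellinger distance of this kind is also used by Chérief-Abdellatif and Näf (2026). The Cauchy–Schwarz and data processing inequalities give
$$\int|\bar f-\bar h|\,d\nu\le 2H(f,h)\le 2H_0(f,h). \tag{3}$$

## 3 Mixture Rho-Estimators for Missing Data

### 3.1 GSE under MAR

GSE uses a loss function $\rho$, positive constants $c_q$ and an initial scatter estimator $\widehat\Omega_n$. With $q_i=p(u_i)$, its location and shape minimize the solution $s$ of
$$\sum_{i=1}^n c_{q_i}\,\rho\left(\frac{d(z_i,m,\Sigma)\,|\Sigma^{(u_i)}|^{1/q_i}}{s\,c_{q_i}\,|\widehat\Omega_n^{(u_i)}|^{1/q_i}}\right)=\frac12\sum_{i=1}^n c_{q_i}. \tag{4}$$
A smooth mechanism with very few missing values can already make it inconsistent.

**Proposition 1.** *Let $x\sim N(0,I_2)$ and $0<\alpha\le1$. Suppose that the first coordinate $x_1$ is always observed and the second is observed with probability $\pi(x_1)=1-\alpha+\alpha e^{-x_1^2}$. Let $\rho(t)=1-(1-t)_+^3$ be the bisquare loss, and let $\widehat\Omega_n$ converge a.s. to a positive definite matrix $\Omega_0$. Then, with probability one, GSE does not converge to $(0,tI_2)$ for any $t>0$.*

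### 3.2 Definition of MRE

For integers $0\le i<N$, let $B_{i,N}$ be the survival function of the Beta$(i+1,N-i)$ distribution. On $[0,1]$ it is the polynomial $\sum_{j\le i}\binom Nj t^j(1-t)^{N-j}$, and it vanishes for $t\geq1$. Let $\mathcal F_n$ consist of the elliptical densities with arbitrary $(m,\Sigma)$ and generator
$$g=\sum_{l=1}^k w_lB_{i_l,N_l},\qquad k\ge1,\quad w_l>0,\quad N_l\le n^{\log n}.$$
Let $k(f)$ be the smallest $k$ that represents $f$, and set
$$\mathrm{pen}(f)=k(f)\,\frac{\log^4n}{n}.$$

For $f,h\in\mathcal F_n$ and $0<a\le1/2$ define, with $0/0=0$,
$$\phi_{f,h,a}(z)=\frac{a\,(\bar h(z)-\bar f(z))}{(1-a)\bar f(z)+a\bar h(z)} .$$
This function measures how much the case $z$ favors the mixture $(1-a)f+ah$ over $f$. It does not involve the mechanism, and
$$-2a\le\phi_{f,h,a}\le1. \tag{5}$$
For $a=1/2$ and complete data it gives the robust test statistic of Suresh (2021). Put
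$$\Upsilon(f)=\mathrm{pen}(f)+\sup_{h\in\mathcal F_n,\ 0<a\le1/2}\big\{P_n\phi_{f,h,a}-\mathrm{pen}(h)\big\}.$$
Choose $\widehat f_n\in\mathcal F_n$ with
$$\Upsilon(\widehat f_n)\le\inf_{f\in\mathcal F_n}\Upsilon(f)+1/n, \tag{6}$$
and let $\widehat m_n$ and $\widetilde\Sigma_n$ be its center and matrix. They estimate location and shape.

To estimate size, let $\kappa=(4^{1/p}-1)/2$ and
$$\psi(z,m,\Sigma)=2^{p(u)/p}\exp\{-\kappa\, d(z,m,\Sigma)\}.$$
The MRE of scatter is
$$\widehat\Sigma_n=\widehat s_n\widetilde\Sigma_n,\qquad \widehat s_n=\inf\{s>0:\ P_n\psi(\cdot,\widehat m_n,s\widetilde\Sigma_n)\ge1\}. \tag{7}$$
It does not change if $\widetilde\Sigma_n$ is rescaled. For complete data, $\widehat s_n$ is an M-scale with loss $1-e^{-\kappa t}$ and right hand side $1/2$.

### 3.3 Existence and Partial Equivariance of MRE

Since $0\le\Upsilon(f)\le1+\mathrm{pen}(f)$, inequality (6) has a solution for every sample. All our results hold simultaneously for all solutions. The average in (7) is nondecreasing in $s$ and its limit at infinity exceeds one, so $\widehat s_n$ is finite. It is positive whenever fewer than half of the distances $d(z_i,\widehat m_n,\widetilde\Sigma_n)$ vanish.

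Let $A$ be invertible and suppose that, for each $i$, $(Ax)^{(u_i)}$ depends only on $x^{(u_i)}$. Every invertible diagonal matrix has this property. The map $x\mapsto Ax+b$ preserves $\mathcal F_n$, the penalties and the ratios $\bar h(z_i)/\bar f(z_i)$. Hence it carries each MRE $(\widehat m_n,\widehat\Sigma_n)$ to an MRE $(A\widehat m_n+b,A\widehat\Sigma_nA')$ of the transformed sample. This is the partial equivariance that GSE has.

## 4 Consistency of MRE

**Assumption A.** The generator $g_0$ is strictly decreasing on $(0,\infty)$.

**Assumption B.** $\lambda_{\{j,k\}}>0$ for all $1\le j<k\le p$.

**Theorem 1.** *Suppose that the data are MAR and that Assumptions A and B hold. Then:*

*(i) $\widehat m_n\to m_0$ a.s.*

*(ii) $\widehat\Sigma_n\to t_0\Sigma_0$ a.s., where $t_0>0$ is the unique solution of $P\psi(\cdot,m_0,t_0\Sigma_0)=1$.*

*(iii) If $x_i\sim N(m_0,\Sigma_0)$, then $t_0=1$ for every mechanism.*

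**Remark 1.** Assumption B cannot be weakened. If $\lambda_{\{j,k\}}=0$, a small change in the $(j,k)$ entry of $\Sigma_0$ leaves $P$ unchanged.

**Remark 2.** Danilov et al. (2012) state their theorem under a uniqueness condition on the marginal S-functionals, which they verify for elliptical distributions satisfying Assumption A. Theorem 1 covers all of these distributions. It makes no claim about non-elliptical ones.

Theorem 1 follows from a finite sample bound that allows outliers and is uniform in the mechanism. Let $\Pi_\lambda$ be the set of MAR mechanisms with $\lambda_{\{j,k\}}\ge\lambda$ for all $j<k$. Put
$$b_n=\inf_{f\in\mathcal F_n}\{H_0^2(f,f_0)+\mathrm{pen}(f)\},$$
which does not depend on the mechanism. Explicit rates need one more assumption.

**Assumption C.** $g_0'<0$ almost everywhere, and $E\big(\|x_i-m_0\|^\beta+\|x_i-m_0\|^{-\beta}\big)<\infty$ for some $\beta>0$.

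**Theorem 2.** *Suppose that Assumption A holds and let $\lambda>0$. Then $b_n\to0$. Moreover, there are $n_0$, $\varepsilon_0>0$ and a function $\Lambda$ with $\Lambda(0+)=0$, depending only on $(m_0,\Sigma_0,g_0,\lambda)$, with the following properties.*

*(i) For every mechanism in $\Pi_\lambda$ and every $n\ge n_0$, with probability at least $1-2n^{-3}$,*
$$\|\widehat m_n-m_0\|+\|\widehat\Sigma_n-t_0\Sigma_0\|\le\Lambda(\varepsilon+b_n) \tag{8}$$
*simultaneously for all $0\le\varepsilon\le\varepsilon_0$ and all samples obtained by replacing at most $\varepsilon n$ of $z_1,\dots,z_n$ with arbitrary cases.*

*(ii) Under Assumption C, the right hand side of (8) is at most $C\{\sqrt\varepsilon+(\log^5n/n)^{1/3}\}$.*

*(iii) If Assumption C holds and $f_0$ is a scale mixture of normal densities, it is at most $C\{\sqrt\varepsilon+\log^3n/\sqrt n\}$.*

*The constant $C$ depends only on $(m_0,\Sigma_0,g_0,\lambda)$.*

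Part (iii) includes the normal distribution and Student's t with any number of degrees of freedom. Its rate in $n$ is optimal up to the logarithmic factor, since $n^{-1/2}$ cannot be improved even for complete normal data. The same estimator attains all these bounds.

**Remark 3.** We do not claim that the term $\sqrt\varepsilon$ or the exponent $1/3$ is optimal. The constants are not explicit, and we have no efficient algorithm for (6).

## 5 Breakdown Point of MRE

We use contamination by addition (Donoho and Huber, 1983). An *$\varepsilon$-contaminated sample of size $n$* consists of $z_1,\dots,z_{n'}$, where $(1-\varepsilon)n\le n'\le n$, together with $n-n'$ arbitrary cases. The values and patterns of the added cases may depend on the clean data.

**Theorem 3.** *Suppose that the data are MAR and that Assumption A holds. Let $J$ be a nonempty set of coordinates and let*
$$0\le\varepsilon<\frac{\lambda_J}{1+\lambda_J}.$$
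*There is a constant $K$ such that, almost surely, for all large $n$ and all $\varepsilon$-contaminated samples of size $n$:*

*(i) $\|\widehat m_n^{(J)}\|$ and the condition number of $\widetilde\Sigma_n^{(J)}$ are at most $K$;*

*(ii) if $J=\{1,\dots,p\}$, the eigenvalues of $\widehat\Sigma_n$ lie in $[1/K,K]$.*

The usual duplication argument gives an upper bound. Consider any estimator $(\widehat m,\widehat\Sigma)$ that ignores the order of the cases and is equivariant under shifts and rescalings of coordinate $j$. Form $Z_b$ by adding to the clean sample a copy of each case in which coordinate $j$ is observed, with that coordinate increased by $b$. Shifting $Z_b$ by $-b$ gives $Z_{-b}$. Thus $\widehat m_j(Z_b)-\widehat m_j(Z_{-b})=b$, and $\widehat m_j$ breaks down. Multiplying the coordinate by $b$ instead gives $\widehat\Sigma_{jj}(Z_b)=b^2\widehat\Sigma_{jj}(Z_{1/b})$, so $\widehat\Sigma_{jj}$ breaks down too. The added fraction tends a.s. to $\lambda_{\{j\}}/(1+\lambda_{\{j\}})$.

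Therefore every coordinate of $\widehat m_n$ has the highest possible asymptotic breakdown point. The same is true of $\widehat\Sigma_n$ whenever $\lambda_{\{1,\dots,p\}}=\min_j\lambda_{\{j\}}$, as happens for monotone missingness. For complete data all these breakdown points equal $1/2$.

# Supplemental Material

## S.1 Auxiliary Lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line, and vol denotes Lebesgue measure.

**Lemma 1.** *For $\phi=\phi_{f,h,a}$,*
$$P\phi+\tfrac1{16}P\phi^2\le 6H^2(f,f_0).$$
*If $a=1/2$, the right hand side can be decreased by $H^2(f,h)/8$.*

**Proof.** Put $\bar f_a=(1-a)\bar f+a\bar h$, $W=\int\phi^2\bar f_a\,d\nu$ and $H=H(f,f_0)$. We have $\bar f=(1-\phi)\bar f_a$, and $\int\phi\bar f_a\,d\nu=0$ by (2). Hence $\int\phi\bar f\,d\nu=-W$. Also $\int\phi^2\bar f\,d\nu\le2W$, because $\bar f\le2\bar f_a$.

Write $\bar f_0=(\bar f^{1/2}+e)^2$, where $\int e^2d\nu=H^2$. Since $|\phi|\le1$,
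$$P\phi\le-W+2H\sqrt{2W}+H^2\le-W/2+5H^2,\qquad P\phi^2\le4W+2H^2 .$$
Therefore $P\phi+P\phi^2/16\le6H^2-W/4$. When $a=1/2$,
$$W=\frac12\int\frac{(\bar h-\bar f)^2}{\bar h+\bar f}\,d\nu\ge \frac12H^2(f,h).\qquad\square$$

**Lemma 2.** *Let $\gamma>0$. There is $n_0$, depending only on $p$ and $\gamma$, such that for $n\ge n_0$, with probability at least $1-n^{-3}$,*
$$|(P_{n'}-P)\phi_{f,h,a}|\le\gamma P\phi_{f,h,a}^2+\mathrm{pen}(f)+\mathrm{pen}(h)$$
*for all $n/2\le n'\le n$, all $f,h\in\mathcal F_n$ and all $0<a\le1/2$.*

**Proof.** We use two published results.

(a) A family of $s$ real polynomials of degree at most $D\ge1$ in $v\le s$ variables takes at most $(8eDs/v)^v$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). The bound $(8eDs)^v$ then holds for all $s$ and $v$.

(b) Suppose that a class of sets picks out at most $S$ subsets from any $2n'$ points, and put $\alpha^2=4\log(4S/\delta)/n'$. With probability at least $1-2\delta$, every set $A$ of the class satisfies $P(A)-P_{n'}(A)\le\alpha\sqrt{P(A)}$ and $P_{n'}(A)-P(A)\le\alpha\sqrt{P_{n'}(A)}$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). These inequalities imply
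$$|P_{n'}(A)-P(A)|\le\alpha\sqrt{P(A)}+\alpha^2. \tag{9}$$

Let $\mathcal A_k$ be the class of sets $\{z:\bar h(z)>t\bar f(z)\}$ with $t>0$ and $k(f),k(h)\le k$. Fix the indices $(i_l,N_l)$ of $f$ and $h$, repeating an index if fewer than $k$ are needed. There are at most $n^{4k\log n}$ choices, and at most $Ck$ real parameters remain.

For a fixed case $z$ with $q=p(u)$, the distance $d=d(z,m,\Sigma)$ is a polynomial of degree at most $p+1$ in $(m,\Sigma)$ divided by $|\Sigma^{(u)}|>0$. On $[0,1]$ the generator is a polynomial in $1-t$, and the integral in (1) maps $(1-t)_+^j$ to a multiple of $(1-t)_+^{j+(p-q)/2}$. Thus $\bar f(z)=0$ if $d\ge1$. If $d<1$, then $\bar f(z)^2$ is positive and is a polynomial in $(m,\Sigma,w_1,\dots,w_k)$ divided by a power of $|\Sigma^{(u)}|$, both of degree at most $Cn^{\log n}$.

Whether $\bar h(z)>t\bar f(z)$ is therefore decided by the signs of three polynomials of degree at most $Cn^{\log n}$. Two of them describe the supports, and the third compares the squares. By (a), $\log S\le Ck\log^2n$ for $\mathcal A_k$. The class is semialgebraic, so no measurability problem arises.

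Apply (b) with $\delta=n^{-4}e^{-k}/2$ and sum over $k$ and $n'$. With probability at least $1-n^{-3}$, (9) holds on every $\mathcal A_k$ and for every $n'$, with $\alpha^2\le Ck\log^2n/n$.

Now let $\phi=\phi_{f,h,a}$ and $k=\max\{k(f),k(h)\}$. For $0<s<1$, each of the sets $\{\phi>s\}$ and $\{\phi<-s\}$ is empty or belongs to $\mathcal A_k$. Integrating (9) gives
$$|(P_{n'}-P)\phi|\le2\alpha\int_0^1\sqrt{P(|\phi|>s)}\,ds+2\alpha^2 .$$
Since $P\phi^2=\int_0^12sP(|\phi|>s)\,ds$, the Cauchy–Schwarz inequality on $[1/n,1]$ bounds the integral by $1/n+(P\phi^2\log n/2)^{1/2}$. Hence
$$|(P_{n'}-P)\phi|\le\gamma P\phi^2+\frac{\alpha^2\log n}{2\gamma}+3\alpha^2+\frac1{n^2}.$$
For large $n$ the last three terms add up to at most $k\log^4n/n$, for every $k$. $\square$

**Lemma 3.** *Suppose that Assumption A holds.*

*(i) $b_n\to0$.*

*(ii) Under Assumption C, $b_n=O((\log^5n/n)^{2/3})$.*

*(iii) If Assumption C holds and $f_0$ is a scale mixture of normals, $b_n=O(\log^6n/n)$.*

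**Proof.** By affine invariance we may take $m_0=0$ and $\Sigma_0=I$. It suffices to approximate $f_0$ by unnormalized positive combinations of functions $B_{i,N}(\|x\|^2/R)$ with a common $R$, because normalizing at most doubles the distance $H_0$. Recall also that $H_0^2$ is bounded by the $L^1$ distance.

Let $0<r<R$ and $i=\lfloor Nr/R\rfloor\ge1$. Put $Y=RT/r$ with $T\sim\text{Beta}(i+1,N-i)$. The moments of the beta distribution give $E(Y-1)^2\le C/i$ and $EY^p\le C$. Therefore
$$\frac{\int\big|B_{i,N}(\|x\|^2/R)-I(\|x\|^2\le r)\big|\,dx}{\mathrm{vol}\{\|x\|^2\le r\}}\le E|Y^{p/2}-1|\le Ci^{-1/2}. \tag{10}$$

(i) The density $f_0$ is an $L^1$ limit of finite positive combinations of indicators of centered balls. Fix such a combination and apply (10) with $N$ large.

(ii) Let $r_\pm=n^{\pm2/\beta}$ and $g_1(t)=g_0(\max\{t,r_-\})I(t\le r_+)$. By Markov's inequality, replacing $g_0$ with $g_1$ changes the density by $O(1/n)$ in $L^1$. Monotonicity gives $g_1\le Cr_-^{-p/2}$.

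Set to zero the values of $g_1$ below $r_+^{-p/2}/n$. Round the others down to integer powers of $1+\eta$, where $0<\eta<1$. The result is a.e. a positive combination of $O(\eta^{-1}\log n)$ indicators $I(t\le r)$ with $r\in[r_-,r_+]$, and its $H_0^2$ error is $O(\eta^2+1/n)$. Apply (10) with $R=2r_+$ and $N=\lceil n^2R/r_-\rceil$, so that $i\ge n^2$. This gives
$$b_n\le C\Big(\eta^2+\frac{\log^5n}{\eta n}\Big).$$
Take $\eta=(\log^5n/n)^{1/3}$.

(iii) We discretize the mixing distribution by matching moments, as in Ghosal and van der Vaart (2001). Write $f_0=\int\varphi_s\,W(ds)$, where $\varphi_s$ is the $N(0,I/s)$ density. Assumption C gives $\int s^{\pm\beta/2}W(ds)<\infty$. So we may restrict $W$ to $[r_-,r_+]$ with $L^1$ error $O(1/n)$. Split this range into $O(\log n)$ intervals, each contained in some $[3s_1/4,s_1]$.

On such an interval, expanding $\exp\{(s_1-s)\|x\|^2/2\}$ gives $\varphi_s=\sum_{l\ge0}v_l(s)h_l$. Here $h_l$ is the density proportional to $\|x\|^{2l}e^{-s_1\|x\|^2/2}$, the $v_l$ are continuous and nonnegative, and
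$$\sum_l2^lv_l(s)=\Big(\frac{s}{2s-s_1}\Big)^{p/2}\le2^{p/2}.$$
With $L=\lceil\log_2n\rceil$ we get $\sum_{l\ge L}v_l(s)\le2^{p/2}/n$. By Carathéodory's theorem, the part of $W$ on the interval can be replaced by $L+1$ atoms in its closure, preserving its mass and the integrals of $v_0,\dots,v_{L-1}$. In total we obtain a mixture of $O(\log^2n)$ normal densities with $L^1$ error $O(1/n)$.

Let $R=2nr_+$. For an atom $s$, put $\tau=sR/2\ge n$, $N=\lceil\tau\rceil$ and $y=s\|x\|^2/2$. Then $B_{0,N}(\|x\|^2/R)=(1-y/\tau)_+^N$, and
$$0\le e^{-y}-(1-y/\tau)_+^N\le(y+y^2)e^{-y}/\tau .$$
The upper bound is immediate for $y\ge\tau$. For $y<\tau$ it follows from $N\le\tau+1$ and $e^y(1-y/\tau)^\tau\ge(1-y^2/\tau^2)^\tau\ge1-y^2/\tau$. Each normal density is thus approximated by a single term with $L^1$ error $O(1/n)$.

In both (ii) and (iii) the degrees $N$ are polynomial in $n$, so they are admissible for large $n$. $\square$

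The next lemma is the main step. Suppose that an elliptical density has the wrong center or shape. Then a flow along its contours crosses the contours of $f_0$. A pigeonhole argument, as in Poincaré's recurrence theorem, shows that the flow connects many points at which the mechanism reveals the same coordinates, however irregular the mechanism is.

**Lemma 4.** *Suppose that Assumption A holds and let $\lambda>0$. For an elliptical density $f$ with parameters $(m,\Sigma)$, scaled so that $\Sigma_{11}=\Sigma_{0,11}$, put*
$$\Delta=\min\{1,\|m-m_0\|+\|\Sigma-\Sigma_0\|\}.$$
*There is a nondecreasing function $\omega$, positive on $(0,1]$ and depending only on $(m_0,\Sigma_0,g_0,\lambda)$, such that*
$$\int|\bar f-\bar f_0|\,d\nu\ge\omega(\Delta)$$
*for all such $f$ and all mechanisms in $\Pi_\lambda$. If $g_0'<0$ a.e., we can take $\omega(\Delta)=c\Delta$.*

**Proof.** Fix a pair $\{j,k\}$. Some pattern $u$ containing it has probability at least $\lambda'=2^{-p}\lambda$. Put $q=p(u)\ge2$, and let $F$ and $F_0$ be the marginal densities of $f$ and $f_0$ on $R^q$. No constant below depends on $f$ or on the mechanism. Dependence on $u$ is harmless, as there are finitely many patterns.

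*Step 1: a set on which $u$ is seen.* Since $\int\pi_uF_0\ge\lambda'$, the set $\{\pi_u\ge\lambda'/3\}$ has $F_0$-probability at least $2\lambda'/3$. Choose $M$ so that $\mathcal B_M=\{\|y\|\le M\}$ has $F_0$-probability at least $1-\lambda'/3$. By absolute continuity of the integral, there are a constant $v>0$ and a set $E\subset\mathcal B_M$ of volume $v$ on which $\pi_u\ge\lambda'/3$. Thus
$$\int|\bar f-\bar f_0|\,d\nu\ge\frac{\lambda'}3\int_E|F-F_0|. \tag{11}$$

*Step 2: a flow that preserves $F$.* Give the polynomials of degree at most two on $R^q$ the Euclidean norm of their coefficients. Let
$$Q_0(y)=(y-m_0^{(u)})'(\Sigma_0^{(u)})^{-1}(y-m_0^{(u)}).$$
Let $Q$ be the corresponding polynomial for $(m,\Sigma)$, with its constant term removed and rescaled to norm one. Let $\delta\le1$ be the distance from $Q$ to $\mathrm{span}\{1,Q_0\}$. In Steps 2–4 we assume $\delta>0$.

The linear map
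$$Q\mapsto(\partial_lQ_0\,\partial_{l'}Q-\partial_{l'}Q_0\,\partial_lQ)_{l<l'}$$
has kernel $\mathrm{span}\{1,Q_0\}$. Indeed, it vanishes exactly when the two gradients are everywhere parallel. In affine coordinates where $Q_0=\|y\|^2$, this says that $\nabla Q=Ay+b$ is parallel to $y$ for all $y$. As $q\ge2$, it forces $b=0$ and $A\propto I$. Consequently, for some $l<l'$, the polynomial $G=\partial_lQ_0\,\partial_{l'}Q-\partial_{l'}Q_0\,\partial_lQ$ satisfies $\|G\|\ge c\delta$.

Let $\Phi_t$ be the flow of
$$\dot y_l=\partial_{l'}Q,\qquad\dot y_{l'}=-\partial_lQ,$$
with the other coordinates fixed. The maps $\Phi_t$ are affine. They preserve volume and $Q$, so $F\circ\Phi_t=F$. Since $\|Q\|=1$, there is a constant $t_1>0$ such that, for $0\le t\le t_1$, we have $\Phi_t(\mathcal B_M)\subset\mathcal B_{M+1}$ and $\|G\circ\Phi_t-G\|\le\|G\|/2$. For these $t$,
$$D_t:=Q_0\circ\Phi_t-Q_0=\int_0^tG\circ\Phi_\tau\,d\tau\quad\text{satisfies}\quad\|D_t\|\ge ct\delta. \tag{12}$$

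*Step 3: recurrence.* Let $L=\lceil2\,\mathrm{vol}(\mathcal B_{M+1})/v\rceil$. The sets $\Phi_{it_1/L}(E)$, $1\le i\le L$, each have volume $v$, and their union has volume at most $Lv/2$. By Bonferroni's inequality, two of them overlap in volume at least $v_1=v/L$. Hence there is $t\in[t_1/L,t_1]$ for which $S=E\cap\Phi_t^{-1}(E)$ has volume at least $v_1$. Both $S$ and $\Phi_t(S)$ lie in $E$, so
$$2\int_E|F-F_0|\ge\int_S\big(|F-F_0|+|F-F_0\circ\Phi_t|\big)\ge\int_S|F_0\circ\Phi_t-F_0|. \tag{13}$$

*Step 4: the flow changes $F_0$.* A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is $c_1>0$ such that
$$\mathrm{vol}\{y\in\mathcal B_M:|D(y)|<c_1\|D\|\}\le v_1/4$$
for every polynomial $D$ of degree at most two. By (12), $|D_t|\ge c_2\delta$ on $\mathcal B_M$ outside a set of volume at most $v_1/4$.

We have $F_0=\Gamma(Q_0)$, where $\Gamma=|\Sigma_0^{(u)}|^{-1/2}g_0^{[q]}$ is finite and strictly decreasing on $(0,\infty)$. For $r>0$ define
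$$w(y,r)=\inf\{|\Gamma(s)-\Gamma(Q_0(y))|:\ s\ge0,\ |s-Q_0(y)|\ge r\}.$$
This is positive for $y\ne m_0^{(u)}$ and nondecreasing in $r$. Let $w^*(r)$ be the largest $b\le1$ such that $\mathrm{vol}\{y\in\mathcal B_M:w(y,r)<b\}\le v_1/4$. Then $w^*$ is positive and nondecreasing. Removing the two exceptional sets from $S$ and using (11) and (13), we obtain
$$\int|\bar f-\bar f_0|\,d\nu\ge\frac{\lambda'v_1}{12}\,w^*(c_2\delta). \tag{14}$$

If $g_0'<0$ a.e., Fatou's lemma applied to (1) gives $\Gamma'<0$ a.e. Then $w(y,r)/r\to|\Gamma'(Q_0(y))|>0$ for almost every $y$ as $r\to0$. It follows that $w^*(r)\ge cr$ for small $r$, and by monotonicity for all $r\le c_2$ with a smaller $c$.

*Step 5: return to the parameters.* If $\delta$ is small, some multiple of $Q$ has nonconstant coefficients within $C\delta$ of those of $Q_0$. Near $Q_0$, the stationary point and the inverse Hessian are smooth functions of these coefficients. Therefore $m_j$, $m_k$, $\Sigma_{kk}/\Sigma_{jj}$ and $\Sigma_{jk}/\Sigma_{jj}$ are within $C\delta$ of their true values.

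Let $\delta^*$ be the largest $\delta$ over all pairs. Since $\Sigma_{11}=\Sigma_{0,11}$, the pairs $\{1,k\}$ control the diagonal of $\Sigma$, and then all the pairs control the other entries. So $\Delta\le C\delta^*$ when $\delta^*$ is small. As $\Delta\le1$, this holds for every $\delta^*$ after enlarging $C$. Apply (14) to a pair attaining $\delta^*$. $\square$

**Lemma 5.** *Let $J$ be a nonempty set of coordinates and let $\theta>0$. There is $K$, depending only on $f_0$ and $\theta$, with the following property. If an elliptical density $f$ with parameters $(m,\Sigma)$ satisfies*
$$P_f(x^{(J)}\in S)+P_{f_0}(x^{(J)}\notin S)\ge\theta\quad\text{for all Borel sets }S, \tag{15}$$
*then $\|m^{(J)}\|$ and the condition number of $\Sigma^{(J)}$ are at most $K$.*

**Proof.** Under $f$ we can write $x=m+r\Sigma^{1/2}\xi$, where $\xi$ is uniform on the unit sphere of $R^p$ and independent of $r\ge0$. Given $r$, the projection $e'x$ is distributed as $e'm+r(e'\Sigma e)^{1/2}\xi_1$. Since $p\ge2$,
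$$\chi(\tau)=\sup_bP(|\xi_1-b|\le\tau)\to0\quad\text{as }\tau\to0.$$
Choose $M$ with $P_{f_0}(\|x^{(J)}\|>M)\le\theta/4$.

Suppose that $|m_j|>M$ for some $j\in J$. The event $|x_j|\le M$ requires $r\Sigma_{jj}^{1/2}\ge|m_j|-M$. Taking $S=\{\|y\|\le M\}$ in (15) gives $3\theta/4\le\chi(M/(|m_j|-M))$. This bounds $|m_j|$.

Let $e_-$ and $e_+$ be unit eigenvectors of $\Sigma^{(J)}$ for its smallest and largest eigenvalues, $\sigma_-^2$ and $\sigma_+^2$. Take
$$S=\{\|y\|\le M,\ |e_-'(y-m^{(J)})|>\eta\}.$$
The part removed from the ball has volume at most $C\eta$. We can therefore fix $\eta>0$, independently of $f$, so that $P_{f_0}(x^{(J)}\notin S)\le\theta/2$. The event $x^{(J)}\in S$ requires both $r\sigma_->\eta$ and $|e_+'x^{(J)}|\le M$. Hence $\theta/2\le\chi(M\sigma_-/(\eta\sigma_+))$, which bounds $\sigma_+/\sigma_-$. $\square$

## S.2 Proof of Proposition 1 (Inconsistency of GSE)

Divide (4) by $n$. Almost surely, both sides converge to their expectations, uniformly on compact sets of values of $(m,\Sigma,\Omega,s)$. The limit of the left hand side is continuous. As $s$ goes from $0$ to $\infty$, it decreases strictly from $Ec_{p(u)}$ to $0$.

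Suppose that GSE converges to $(0,tI_2)$ along such a sample sequence. Its minimal scale then converges to some $s_0\in(0,\infty)$. With $s$ fixed at the minimal scale, GSE minimizes the left hand side of (4), since otherwise a smaller scale would be attainable.

Compare GSE with $(0,\mathrm{diag}(e^\tau,e^{-\tau}))$ and pass to the limit. The terms with $q_i=1$ do not depend on $\Sigma$. Therefore $\tau=0$ minimizes
$$V(\tau)=E\Big[\pi(x_1)\,\rho\Big(\frac{e^{-\tau}x_1^2+e^{\tau}x_2^2}{\sigma}\Big)\Big],\qquad\sigma=s_0c_2|\Omega_0|^{1/2}.$$
Exchanging the coordinates $x_1$ and $x_2$ shows that
$$V'(0)=\frac1{2\sigma}E\big[(\pi(x_1)-\pi(x_2))(x_2^2-x_1^2)\,\rho'(\|x\|^2/\sigma)\big].$$
This is positive because $\pi(x_1)$ is strictly decreasing in $x_1^2$, a contradiction. $\square$

## S.3 Proof of Theorems 1 and 2 (Consistency and Error Bounds)

We prove Theorem 2 first. Lemma 3 gives $b_n\to0$. Choose $f_n\in\mathcal F_n$ with $H_0^2(f_n,f_0)+\mathrm{pen}(f_n)\le2b_n$. Let $P_n^*$ be the empirical law of the corrupted sample, from which $\Upsilon$ and $\widehat s_n$ are now computed.

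*Location and shape.* Work on the event of Lemma 2 with $\gamma=1/16$. By (5), $|(P_n^*-P_n)\phi|\le2\varepsilon$. Lemmas 1 and 2 give, for all $h$ and $a$,
$$P_n^*\phi_{f_n,h,a}\le6H^2(f_n,f_0)+\mathrm{pen}(f_n)+\mathrm{pen}(h)+2\varepsilon, \tag{16}$$
and $H^2(f_n,h)/8$ may be subtracted when $a=1/2$. Hence $\Upsilon(f_n)\le12b_n+2\varepsilon$.

Since $\phi_{\widehat f_n,f_n,1/2}=-\phi_{f_n,\widehat f_n,1/2}$, the sharper form of (16) also gives
$$\Upsilon(\widehat f_n)\ge\mathrm{pen}(\widehat f_n)-\mathrm{pen}(f_n)-P_n^*\phi_{f_n,\widehat f_n,1/2}\ge\tfrac18H^2(f_n,\widehat f_n)-12b_n-2\varepsilon .$$
By (6) and $1/n\le b_n$, we get $H^2(f_n,\widehat f_n)\le200(\varepsilon+b_n)$. Therefore $H(\widehat f_n,f_0)\le16\sqrt{\varepsilon+b_n}$.

Scale $\widetilde\Sigma_n$ as in Lemma 4, and let $\Delta$ be the corresponding error of $(\widehat m_n,\widetilde\Sigma_n)$. By (3) and Lemma 4,
$$\omega(\Delta)\le32\sqrt{\varepsilon+b_n}. \tag{17}$$
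So $\Delta$ is bounded by a function of $\varepsilon+b_n$ that tends to zero with its argument. If $g_0'<0$ a.e., then $\Delta\le C\sqrt{\varepsilon+b_n}$.

*Size.* Let $\Psi(t)=P\psi(\cdot,m_0,t\Sigma_0)$. For every pattern,
$$d_-:=\min_j\frac{(x_j-m_{0j})^2}{\Sigma_{0,jj}}\le d(z,m_0,\Sigma_0)\le d_+:=(x-m_0)'\Sigma_0^{-1}(x-m_0).$$
It follows that
$$2^{1/p}Ee^{-\kappa d_+/t}\le\Psi(t)\le2Ee^{-\kappa d_-/t},\qquad\Psi'(t)\ge\kappa t^{-2}E\big(d_-e^{-\kappa d_+/t}\big)>0 .$$
Thus $\Psi(t)=1$ has a unique solution $t_0$. These bounds do not involve the mechanism. So there are a compact interval $I\subset(0,\infty)$ and $c_0>0$, the same for all mechanisms, such that $[t_0-c_0,t_0+c_0]\subset I$ and $\Psi'\ge c_0$ on $I$.

The function $\psi$ takes values in $[0,2]$. Its gradient in $(m,\Sigma)$ is bounded uniformly in $z$ and $m$ when $\Sigma$ ranges over a compact set of positive definite matrices. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives, for large $n$,
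$$\sup_{t\in I}|P_n\psi(\cdot,m_0,t\Sigma_0)-\Psi(t)|\le C\sqrt{\log n/n}$$
with probability at least $1-n^{-3}$. On this event, for small $\Delta$,
$$\sup_{t\in I}|P_n^*\psi(\cdot,\widehat m_n,t\widetilde\Sigma_n)-\Psi(t)|\le e_n:=C\big(\Delta+\varepsilon+\sqrt{\log n/n}\big).$$
By (17), we can choose $n_0$ and $\varepsilon_0$ so that this applies and $2e_n\le c_0^2$. The empirical average is nondecreasing in $t$, and so $|\widehat s_n-t_0|\le2e_n/c_0$.

Since $b_n\ge\log^4n/n$, the left hand side of (8) is at most $C(\Delta+\sqrt{\varepsilon+b_n})$. Together with (17), this proves part (i) of Theorem 2. Under Assumption C we can take $\Lambda(r)=C\sqrt r$, and parts (ii) and (iii) follow from Lemma 3.

*Theorem 1.* Under Assumption B the mechanism belongs to some $\Pi_\lambda$. Parts (i) and (ii) follow from Theorem 2 with $\varepsilon=0$ and the Borel–Cantelli lemma.

For (iii), let $h$ be the $N(m_0,4^{-1/p}\Sigma_0)$ density. When $f_0$ is the $N(m_0,\Sigma_0)$ density, $\psi(z,m_0,\Sigma_0)=\bar h(z)/\bar f_0(z)$. By (2), $\Psi(1)=\int\bar h\,d\nu=1$, so $t_0=1$. $\square$

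## S.4 Proof of Theorem 3 (Breakdown Point)

(i) Put
$$\eta=(1-\varepsilon)\lambda_J-\varepsilon\in(0,1],\qquad a=\eta/4,\qquad\gamma=\eta/16.$$
Almost surely, the event of Lemma 2 with this $\gamma$ occurs for all large $n$. Let $\varepsilon'=1-n'/n\le\varepsilon<1/2$ be the fraction of added cases, and let $f_n$ be as in Section S.3. The $o(1)$ terms below are nonrandom and do not depend on the contamination.

Each added case contributes at most $1/n$ to any of the averages defining $\Upsilon$. Lemmas 1 and 2, applied to the clean cases, give
$$\Upsilon(\widehat f_n)\le\Upsilon(f_n)+1/n\le\varepsilon'+o(1). \tag{18}$$
Now take $\phi=\phi_{\widehat f_n,f_n,a}$. By (5), each added case contributes at least $-2a/n$ to its average. Lemma 2 then gives
$$\Upsilon(\widehat f_n)\ge(1-\varepsilon')P\phi-2a\varepsilon'-\gamma-2\,\mathrm{pen}(f_n). \tag{19}$$

Write $f=\widehat f_n$. Let $Z_J$ be the set of cases in which all the coordinates in $J$ are observed, and put
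$$O=\int_{Z_J}\min(\bar f,\bar f_0)\,d\nu .$$
From the definition of $\phi$ we have $0\le1-\phi\le2$ and $(1-\phi)\bar f_n\le\min(\bar f,\bar f_n)/a$. Also $\int|\bar f_n-\bar f_0|\,d\nu=o(1)$ by (3). Hence $\int_{Z_J}(1-\phi)\,dP\le O/a+o(1)$. Since $\phi\ge-2a$ outside $Z_J$,
$$P\phi\ge\lambda_J-2a-O/a-o(1).$$
Combining this with (18) and (19) yields
$$O\ge a(\eta-2a-\gamma)-o(1)=\tfrac7{64}\eta^2-o(1).$$
Thus $O\ge\eta^2/10$ for large $n$.

For any Borel set $S$, bound the minimum in $O$ by $\bar f$ where $x^{(J)}\in S$, and by $\bar f_0$ elsewhere. This shows that (15) holds with $\theta=\eta^2/10$. Lemma 5 proves (i).

(ii) Scale $\widetilde\Sigma_n$ to have trace one. By (i), $\widehat m_n$ is bounded and the eigenvalues of $\widetilde\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$. So there is $K_1$ such that every clean case satisfies
$$K_1^{-1}\min_j(x_{ij}-\widehat m_{n,j})^2\le\kappa\,d(z_i,\widehat m_n,\widetilde\Sigma_n)\le K_1(1+\|x_i\|^2).$$
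It remains to bound $\widehat s_n$. Let $\Psi_n^*(s)$ be the average in (7) for the contaminated sample.

First,
$$\Psi_n^*(s)\ge\frac{1-\varepsilon}{n'}\sum_{i=1}^{n'}2^{p(u_i)/p}\exp\{-K_1(1+\|x_i\|^2)/s\}.$$
Here $J=\{1,\dots,p\}$, so $(1-\varepsilon)E2^{p(u)/p}\ge(1-\varepsilon)(1+\lambda_J)>1$. For a large fixed $s$, the right hand side therefore converges a.s. to a limit greater than one. This bounds $\widehat s_n$ from above.

Second,
$$\Psi_n^*(s)\le2\varepsilon+2\sum_{j=1}^p\sup_b\frac1{n'}\sum_{i=1}^{n'}\exp\Big\{-\frac{(x_{ij}-b)^2}{K_1s}\Big\}.$$
The exponential functions have total variation two. By the Glivenko–Cantelli theorem, each supremum converges a.s. to its population version. The latter tends to zero as $s\to0$, because the marginal distributions are continuous. Since $2\varepsilon<1$, for a small fixed $s$ we eventually have $\Psi_n^*(s)<1$, uniformly over the contamination. This bounds $\widehat s_n$ from below and proves (ii). $\square$
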